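# Exact minimax rates for constant and zero domains in the varying coefficient model

Claude

*Autonomous unpublished manuscript*

## Abstract

A coefficient function in a varying coefficient model may be zero, or equal to an unknown constant, on an unknown part of its domain. We find the minimax rates for detecting such a domain, for estimating its level and for estimating the length of the zero domain. We assume a scalar index, a fixed number of bounded predictors with a nonsingular design, known Hölder smoothness $\beta>1/2$, and errors with bounded conditional variance. The detection threshold for a domain of fixed length and arbitrary shape is
$$\rho_n=n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)},$$
which lies below the pointwise error of any smoother. If a constant domain covers a fixed fraction of the index range greater than one half and consists of $K$ intervals, its level has minimax rate $\min[\{K/(n\log eK)\}^{1/2},\rho_n]$, attained without knowing $K$. Under a margin condition with exponent $\alpha$, the length of the zero domain has rate $\rho_n^\alpha$ if $\alpha\beta<1/2$ and $(\rho_n\log n)^\alpha$ if $1/2<\alpha\beta<1$. The estimators combine local polynomial fits at many bandwidths in a truncated Taylor series. The same method shows that $\rho_n$ is the exact rate for the $L_1$ norm of a coefficient function.

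**Keywords:** Constant regions; Domain selection; Local polynomial fitting; Minimax rate; Nonsmooth functionals

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani, 1993) lets regression effects change with an index $U$:
$$Y=\mathbf x^\top\mathbf a(U)+\varepsilon,\qquad \mathbf a=(a_1,\dots,a_p)^\top. \tag{1}$$
Much of its literature classifies whole coefficient functions as zero, constant or varying; see Wang and Xia (2009) and Lu, Zhang, Wang and Ran (2026). Kong, Bondell and Wu (2015) instead asked on which part of the index range a coefficient vanishes. They penalized a local linear fit and studied it at a fixed value of the index. They left two questions open: how to detect regions where a coefficient is constant, and how to adjust the estimate on them.

Related work mostly starts from local estimates or local tests. Yang, Pan, Kang, Brummett and Li (2023) model zero regions by soft thresholding. Mallik, Sen, Banerjee and Michailidis (2011) and Mallik, Banerjee and Sen (2013) estimate the endpoint of a single baseline interval. Heinrichs (2026) tests for a stable interval with a plug-in statistic. These papers do not determine how well a constant domain of unknown shape can be detected or its level estimated.

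A second line of work treats independent Gaussian means. Fourier methods there recover the null proportion and the null mean at a resolution finer than the noise (Jin, 2008; Cai and Jin, 2010; Carpentier and Verzelen, 2019). Kotekal and Gao (2024) show that, among $K$ means of which a fixed fraction below one half are arbitrary, the common value of the others has rate $(\log K)^{-1/2}$ in units of the noise.

For functions, the closest problem is estimation of the $L_1$ norm in white noise. Over Hölder balls, Lepski, Nemirovski and Spokoiny (1999) obtained the upper bound $(n\log n)^{-\beta/(2\beta+1)}$ and a lower bound smaller by a logarithmic factor. Han, Jiao and Mukherjee (2020) proved that this upper bound is exact over Nikolskii–Besov balls with finite integrability index. Their lower bound does not cover Hölder balls. Both papers smooth at one bandwidth and then apply an approximation to the absolute value.

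In this paper, we answer the two questions of Kong, Bondell and Wu (2015) with matching upper and lower bounds, under Conditions (A) of Section 4. Write
$$M_n=(n/\log n)^{1/(2\beta+1)},\qquad \psi_n=M_n^{-\beta},\qquad \rho_n=\psi_n/\log n .$$
Here $\psi_n$ is the usual uniform rate for a coefficient function. We show that constant and zero domains can be resolved at the scale $\rho_n$, and at no finer scale. This scale is smaller than the one-bandwidth rate $(n\log n)^{-\beta/(2\beta+1)}$ by the factor $(\log n)^{1/(2\beta+1)}$. As a by-product, we close the logarithmic gap for the $L_1$ norm over Hölder balls, in regression with $\beta>1/2$.

The new step is in the upper bound. The error of a pilot estimate is split into increments over a geometric sequence of bandwidths. Increments at small bandwidths are noisy, but their means are uniformly small, so only low powers of them are needed. We keep a product of increments exactly when its bandwidth indices sum to at most a multiple of $\log n$.

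Several ingredients are borrowed. Undersmoothing followed by a second smoothing is due to Fan and Zhang (1999). Taylor corrections from independent subsamples appear in Koltchinskii and Li (2023), and truncated multiresolution expansions in Robins, Li, Tchetgen and van der Vaart (2008). The lower bounds use moment matching as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and sparse mixtures as in Ingster (1997).

Section 2 sets up the local fits, and Section 3 constructs the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Local polynomial regression for the varying coefficient model

Let $(U_i,\mathbf x_i,Y_i)$, $i=1,\dots,n$, be iid observations from (1), with $U_i\in[0,1]$. Fix $j$ and write $a=a_j$. The Lebesgue measure of a set $E\subset[0,1]$ is denoted by $|E|$. Put $\ell=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,1)$.

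Let $M^*$ be the power of two in $[M_n,2M_n)$, and let $M$ be a power of two with $4\le M\le M^*$. For a small constant $\kappa>0$, set
$$D=\lceil\kappa\log M\rceil,\qquad \psi=(M\log M/n)^{1/2}.$$
The $M$ equal subintervals of $[0,1]$ are called *cells*. Split the sample into $2D$ batches of size $n_1=\lfloor n/(2D)\rfloor$.

The first step is an undersmoothed fit. Divide $[0,1]$ into $N$ equal *bins*, where $N$ is the largest power of two not exceeding $n/\log^3n$. Within each batch $b$ and each bin, regress $Y$ on $\mathbf x$ by least squares. Let $\check a_b(u)$ be the $j$th fitted coefficient in the bin containing $u$, or zero if the fit is singular.

The second step smooths $\check a_b$. Let $\Pi_k$ be the orthogonal projection in $L_2[0,1]$ onto piecewise polynomials of degree at most $\ell$ on the equal intervals of length $h_k=2^{1-k}/M$. Let $\bar\Pi$ replace a function by its cell averages. For $k=1,\dots,D$, we use two versions of the smoothed fit, each with its own target $f$:

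- The *multiscale version* has $M=M^*$, $Z_{bk}=\Pi_k\check a_b$ and $f=a$.
- The *averaged version* has $M<M^*$, $Z_{bk}=\bar\Pi\check a_b$ for every $k$, and $f=\bar\Pi a$.

In either version, the pilot estimate $\tilde a(u)$ is a median of $Z_{b1}(u)$ over $b=D+1,\dots,2D$ (Nemirovski and Yudin, 1983). Lemma 1 gives a constant $A$ such that $\|\tilde a-f\|_\infty\le A\psi$ with high probability.

## 3. Multiscale Taylor estimation

We estimate functionals $T(g)=\int_Vg(f(u))\,du$, where $V$ is a union of cells and $g$ is smooth. Given a centering function $f_0$, define for $b=1,\dots,D$
$$\Delta_{b1}=Z_{b1}-f_0,\qquad \Delta_{bk}=Z_{bk}-Z_{b,k-1}\quad(2\le k\le D).$$
Set $W_0=1$ and
$$W_r(u)=\sum_{\substack{k_1,\dots,k_r\ge1\\ k_1+\dots+k_r\le D}}\ \prod_{b=1}^r\Delta_{b,k_b}(u),\qquad 1\le r\le D. \tag{2}$$
The factors in each product come from different batches. Thus $W_r$ estimates $(f-f_0)^r$ without using the error distribution. Our estimator is
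$$\hat T(g)=\int_V\sum_{r=0}^D\frac{g^{(r)}(f_0(u))}{r!}\,W_r(u)\,du. \tag{3}$$
Unless stated otherwise, $V=[0,1]$ and $f_0=\tilde a$. We apply (3) to functions that vary on the scale $1/\tau$, where
$$\tau=c_1\log M/\psi=c_1(n\log M/M)^{1/2} \tag{4}$$
for a small constant $c_1$. In the multiscale version, $\psi\asymp\psi_n$ and $\tau\asymp1/\rho_n$.

### 3.1. Algorithms

The quantity $W_r(u)$ is the sum of the coefficients of degree at most $D$ in the polynomial $\prod_{b\le r}\sum_k\Delta_{bk}(u)t^k$. Successive multiplication gives all of the $W_r(u)$ in $O(D^3)$ operations.

To find constant domains, we use the Fejér function
$$F(x)=\Big\{\frac{\sin(x/2)}{x/2}\Big\}^2=\int_{-1}^1(1-|t|)e^{itx}\,dt .$$
It satisfies $F(0)=1$, $0\le F(x)\le\min(1,4/x^2)$ and $|F^{(r)}|\le1$. Define
$$m(y)=\int_0^1F(\tau\{f(u)-y\})\,du,\qquad \hat m(y)=\hat T\big(F(\tau\{\cdot-y\})\big).$$
A constant domain at level $y$ contributes its full length to $m(y)$. Let $\hat\theta_M$ maximize $\hat m$ over $[-L,L]$, where $L$ is the Hölder radius.

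To estimate the length $z=|\{a=0\}|$ of the zero domain, use the multiscale version. Let $V_0$ be the union of the cells on which $\sup|\tilde a|\le2A\psi$. We consider two estimators:
$$\hat z_1=\hat T(F(\tau\,\cdot))\ \text{ with }V=V_0,\ f_0=0;\qquad\qquad \hat z_2=|V_0|.$$

### 3.2. Tuning of the parameters

Fix $0<\kappa<\min\{1/4,(\gamma-1/2)/\beta\}$. When $\hat z_1$ is used under a margin exponent $\alpha$ with $\alpha\beta<1/2$, also take $\kappa<1/2-\alpha\beta$. The constants $A$ and $c_1$ are specified in Lemmas 1 and 2.

Suppose that the constant domain has length at least $\pi>1/2$. We choose $M$ by the principle of Lepski (1990). Put $\zeta=(2\pi-1)/8$ and $e_M=2\zeta^{-1/2}/\tau$, with $\tau$ given by (4). Consider $M=M_0,2M_0,\dots,M^*$, where $M_0$ is a large fixed power of two. Find the smallest $M$ for which the intervals
$$[\hat\theta_{M'}-e_{M'},\ \hat\theta_{M'}+e_{M'}],\qquad M'\ge M,$$
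have a common point. Let $\hat\theta$ be the midpoint of their intersection.

## 4. Asymptotic properties

Let $\mathcal H(\beta,L)$ consist of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{\beta-\ell}$.

**Conditions (A)**

(A1) The dimension $p$ is fixed. The index $U$ has a density at least $c_0\in(0,1]$ on $[0,1]$. Moreover, $\|\mathbf x\|\le C_0$ and $E(\mathbf x\mathbf x^\top\mid U)\succeq c_0\mathbf I_p$.

(A2) $E(\varepsilon\mid U,\mathbf x)=0$ and $E(\varepsilon^2\mid U,\mathbf x)\le\sigma^2$.

(A3) Every coefficient function belongs to $\mathcal H(\beta,L)$, where $\beta>1/2$.

The predictors may be correlated, and the errors may be heteroscedastic. The estimators use the constants in Conditions (A), but not the distributions.

All upper bounds are uniform over the models satisfying Conditions (A). All lower bounds hold in the *Gaussian submodel*. There $U$ is uniform, $\mathbf x$ has any fixed conditional law allowed by (A1), $\varepsilon\sim N(0,\sigma^2)$ is independent of $(U,\mathbf x)$, and the other coefficients are zero.

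Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ may depend on the constants in Conditions (A) and on the fixed parameters of each theorem.

**Theorem 1.** *In the multiscale version, there is $\nu>0$ such that, with probability at least $1-n^{-\nu}$,*
$$|\{a=y\}|-n^{-\nu}\le\hat m(y)\le|\{|a-y|\le\delta\}|+C(\rho_n/\delta)^2+n^{-\nu} \tag{5}$$
*for all $y\in\mathbb R$ and $\delta>0$. Fix $0<\pi_1<\pi_0<1$, and consider*
$$H_0:\ |\{a=y\}|\ge\pi_0\text{ for some }y,\qquad H_1:\ |\{|a-y|\le\delta\}|\le\pi_1\text{ for every }y .$$

*(i) If $\delta\ge C\rho_n$, the test that rejects when $\sup_y\hat m(y)<(\pi_0+\pi_1)/2$ has maximal error probabilities tending to zero.*

*(ii) If $\delta\le c\rho_n$, the sum of the two maximal error probabilities of every test is at least $1-o(1)$.*

*Both conclusions also hold when $y$ is restricted to zero in the hypotheses and in the test.*

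Theorem 1 identifies $\rho_n$ as the detection threshold for constant domains and for zero domains. It places no condition on the shape of the domain or on how the coefficient leaves it.

Next fix $\pi\in(1/2,1)$. For $1\le K<\infty$, let $\mathcal C(K)$ contain the $a\in\mathcal H(\beta,L)$ that equal a constant $\theta$ on a union of at most $K$ intervals with total length at least $\pi$. For $K=\infty$, allow any measurable set of length at least $\pi$. The level $\theta$ is unique because $\pi>1/2$. Put
$$K_n=\min(K,M_n),\qquad r_n(K)=\Big\{\frac{K_n}{n\log(eK_n)}\Big\}^{1/2}.$$
Then $r_n(K)\asymp\min[\{K/(n\log eK)\}^{1/2},\rho_n]$ for finite $K$, and $r_n(\infty)\asymp\rho_n$.

**Theorem 2.** *For every $\epsilon>0$, there are $M_0$ and $C$ such that, for all $1\le K\le\infty$,*
$$\sup_{a\in\mathcal C(K)}P\{|\hat\theta-\theta|>Cr_n(K)\}\le\epsilon .$$
*Conversely, there is $c>0$ such that, for all $1\le K\le\infty$ and every estimator $\theta^*$,*
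$$\sup_{a\in\mathcal C(K)}P\{|\theta^*-\theta|\ge cr_n(K)\}\ge1/4 .$$

Here $K$ may depend on $n$, and $\hat\theta$ does not use it. Root-$n$ estimation of the level is therefore possible exactly when $K$ stays bounded. For $K\le M_n$, the rate is that of Kotekal and Gao (2024) with one mean per interval. Beyond $M_n$, further fragmentation of the domain costs nothing, and this is where the multiscale version is used.

Theorem 2 also shows how to adjust the function estimate. With the multiscale pilot, put $\hat E=\{u:|\tilde a(u)-\hat\theta|\le2A\psi\}$. Define $\hat a=\hat\theta$ on $\hat E$ and $\hat a=\tilde a$ elsewhere.

**Corollary 1.** *Uniformly over $K$ and $a\in\mathcal C(K)$, with probability at least $1-\epsilon-o(1)$,*
$$\{a=\theta\}\subset\hat E\subset\{|a-\theta|\le C\psi_n\},$$
$$\sup_{\{a=\theta\}}|\hat a-a|\le Cr_n(K),\qquad \|\hat a-a\|_\infty\le C\psi_n .$$

The adjusted estimate is flat on the whole constant domain and attains the optimal rate for its level there. It keeps the usual uniform rate everywhere else.

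We turn to the length of the zero domain. Let $\mathcal Z(\alpha,B)$ contain the $a\in\mathcal H(\beta,L)$ satisfying the margin condition
$$|\{0<|a|\le t\}|\le Bt^\alpha\qquad\text{for all }t>0. \tag{6}$$

**Theorem 3.** *Fix $B>0$ and $\alpha>0$, and define*
$$(\hat z,s_n)=\begin{cases}(\hat z_1,\ \rho_n^\alpha)&\text{if }\alpha\beta<1/2,\\ (\hat z_2,\ \psi_n^\alpha)&\text{if }1/2<\alpha\beta<1.\end{cases}$$
*In both cases, $\sup_{a\in\mathcal Z(\alpha,B)}P(|\hat z-z|>Cs_n)\to0$. Conversely, every estimator $z^*$ satisfies $\sup_{a\in\mathcal Z(\alpha,B)}P(|z^*-z|\ge cs_n)\ge1/4$.*

There is thus a transition at $\alpha\beta=1/2$. Above it, thresholding a local polynomial fit is optimal. Below it, weak effects can occupy so many cells that their total length can be measured more accurately, by the factor $(\log n)^{\alpha}$.

**Theorem 4.** *For every function $g$ with Lipschitz constant at most one, there is an estimator $\hat G$ such that*
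$$P\Big\{\Big|\hat G-\int_0^1g(a(u))\,du\Big|>C\rho_n\Big\}\to0,$$
*where $C$ does not depend on $g$. For $g(x)=|x|$, every estimator has error at least $c\rho_n$ with maximal probability at least $1/4$ over $\mathcal H(\beta,L)$.*

For $p=1$ and $\mathbf x\equiv1$, this is the regression form of the problem of Lepski, Nemirovski and Spokoiny (1999). The exact rate over a Hölder ball is strictly faster than their upper bound.

## 5. Conclusion and Discussions

We have obtained the minimax rates for detecting a constant or zero domain, for estimating the level of a constant domain covering more than half the range, and for estimating the length of the zero domain in the two regimes of Theorem 3. The gain over one-bandwidth methods comes from the uniform control that a Hölder condition gives on increments at small bandwidths.

The results have limits. The smoothness and the constants in Conditions (A) are treated as known, and the index is scalar. Theorem 3 does not cover $\alpha\beta=1/2$ or $\alpha\beta\ge1$. The constants have not been optimized, and we make no claim about performance at moderate sample sizes.

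## Appendix A. Lemmas

Let $\mathcal G$ be generated by all the $(U_i,\mathbf x_i)$ and by the responses in batches $D+1,\dots,2D$. Write $E_{\mathcal G}$ and $\mathrm{Var}_{\mathcal G}$ for conditional moments. For large $n$, the choice of $\kappa$ gives
$$D\le\log M,\qquad 2^DM\le N,\qquad N^{-\gamma}\le n^{-1/2}2^{-\beta D}\le\psi2^{-\beta D}. \tag{A.1}$$

**Lemma 1.** *There are a constant $A$ and an event $\mathcal E\in\mathcal G$ with $P(\mathcal E)\ge1-2/M$ on which $\|\tilde a-f\|_\infty\le A\psi$ and, for all $b,k\le D$ and all $u$,*
$$|E_{\mathcal G}Z_{bk}(u)-f(u)|\le C\psi2^{-\beta k},\qquad \mathrm{Var}_{\mathcal G}Z_{bk}(u)\le C\psi^22^k. \tag{A.2}$$
*In the multiscale version, also $\|E_{\mathcal G}Z_{bk}-\Pi_ka\|_\infty\le CN^{-\gamma}$ on $\mathcal E$, and $LM^{-\beta}\le A\psi$.*

Put $R=2^{\beta/2}$. For $b\le D$, define
$$\delta_{bk}=E_{\mathcal G}\Delta_{bk}\ \ (k\le D),\qquad \delta_{b,D+1}=f-E_{\mathcal G}Z_{bD},\qquad \Lambda_b=\sum_{k=1}^{D+1}R^k|\delta_{bk}| .$$

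**Lemma 2.** *The constant $c_1$ in (4) can be chosen so that the following holds. Let $V$ and $f_0$ be $\mathcal G$-measurable, with $|f-f_0|\le3A\psi$ on $V$ whenever $\mathcal E$ occurs. Let $g:\mathbb R\to\mathbb C$ satisfy $\|g^{(r)}\|_\infty\le\tau^r$ for all $r\ge1$. Then, on $\mathcal E$,*
$$|E_{\mathcal G}\hat T(g)-T(g)|\le R^{-3D/4}\,\tau\int_V\Lambda_1\le R^{-D/2}, \tag{A.3}$$
$$\{\mathrm{Var}_{\mathcal G}\hat T(g)\}^{1/2}\le eM^{\kappa-1/2}. \tag{A.4}$$
*In particular, $E_{\mathcal G}|\hat T(g)-T(g)|\le CM^{-2\nu_0}$ on $\mathcal E$, where $2\nu_0=\min(\kappa\beta/6,1/4)$.*

**Lemma 3.** *In both versions, $P\{\sup_y|\hat m(y)-m(y)|>M^{-\nu_0}\}\le CM^{-\nu_0}$.*

We use three classical results of Bernstein; see DeVore and Lorentz (1993).

- **(B1)** A polynomial $Q$ of degree at most $d$ satisfies $|Q'(x)|\le d(1-x^2)^{-1/2}\sup_{[-1,1]}|Q|$ for $|x|<1$.
- **(B2)** A bounded function $h$ on $\mathbb R$ with Fourier spectrum in $[-\tau,\tau]$ satisfies $\|h'\|_\infty\le\tau\|h\|_\infty$.
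- **(B3)** The uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $d$ is at least $c/d$.

**Lemma 4.** *Let $0<\eta<1$, $d\ge1$ and $w=\eta/(16d)$. For any probability measures $\lambda_0,\lambda_1$ on $[-w,w]$, there are probability measures $\chi_0,\chi_1$ on $S=\{w\le|x|\le1\}$ such that the two measures $(1-\eta)\lambda_i+\eta\chi_i$ have the same moments through order $d$.*

In the lower bounds, $M$ is any integer with $10\le M\le M_n$. Let $\Psi:\mathbb R\to[0,1]$ be a fixed $\beta$-Hölder function vanishing outside $(0,1)$. Consider
$$a(u)=\vartheta\sum_{l=1}^M\xi_l\Psi(Mu-l+1),\qquad \vartheta=c_2(M\log M/n)^{1/2}. \tag{A.5}$$
Let $\mathbb P_i$ be the law of the sample in the Gaussian submodel when the $\xi_l$ are iid from a probability measure $\mu_i$ on $[-1,1]$.

**Lemma 5.** *Fix $0<c_3\le e^{-3}$. For $c_2$ small enough, every function (A.5) belongs to $\mathcal H(\beta,L)$, and the following bounds hold uniformly in $M$.*

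*(i) If $\mu_0$ and $\mu_1$ have the same moments through order $d=\lceil2\log M\rceil$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/M+o(1)$.*

*(ii) If $\mu_0=\delta_0$ and $\mu_1=(1-q)\delta_0+q\delta_1$, where $\delta_x$ denotes a point mass, then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\{\exp(q^2M^{1+c_3})-1\}^{1/2}+o(1).$$

## Appendix B. Proof of Lemmas

**Proof of Lemma 1:**

Fix a batch and a bin $J$. Let $q_J=P(U\in J)\ge c_0/N$, and let $\mathbf G=\sum\mathbf x_i\mathbf x_i^\top$, summed over the observations of the batch that fall in $J$. We have $n_1q_J\ge c\log^2n$.

Apply Bernstein's concentration inequality to the number of these observations and to each entry of $\mathbf G$. Except with probability $Ce^{-c\log^2n}$, the number is at most $2n_1q_J$ and $\mathbf G\succeq(c_0n_1q_J/2)\mathbf I_p$. These bounds hold for all batches and bins with probability at least $1-1/n$. Condition on such a design.

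For $u\in J$, the error $\check a_b(u)-a(u)$ is the $j$th entry of
$$\mathbf G^{-1}\sum\mathbf x_i\big[\mathbf x_i^\top\{\mathbf a(U_i)-\mathbf a(u)\}+\varepsilon_i\big].$$
Its mean is at most $CN^{-\gamma}$ in absolute value, and its variance is at most $\sigma^2\|\mathbf G^{-1}\|\le CN/n_1$. The fits in different bins or batches are independent.

The kernel of $\Pi_k$ is bounded by $C/h_k$ and connects only points in the same interval of length $h_k$. By (A.1), each such interval is a union of $Nh_k$ bins. Therefore the mean of $\Pi_k\check a_b$ is within $CN^{-\gamma}$ of $\Pi_ka$, and its variance is at most
$$Nh_k\Big(\frac C{Nh_k}\Big)^2\frac{CN}{n_1}\le\frac C{n_1h_k}\le C\psi^22^k .$$
The same argument, with $k=1$, applies to $\bar\Pi$. In the multiscale version, Taylor's theorem gives $\|\Pi_ka-a\|_\infty\le Ch_k^\beta\le C\psi2^{-\beta k}$. Together with (A.1), this proves (A.2) in both versions.

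On a cell $I$, the centered fit $Z_{b1}-EZ_{b1}$ is a polynomial of degree at most $\ell$. Its squared supremum is thus at most $C$ times its mean square over $I$. Hence $E\sup_I|Z_{b1}-f|^2\le C\psi^2$ for every batch.

If the median errs by more than $A\psi$ somewhere on $I$, then at least $D/2$ pilot batches do so. This has probability at most $2^D(C/A^2)^{D/2}$, which is at most $M^{-2}$ for large $A$ because $D\ge\kappa\log M$. A union bound over the cells gives the claim about $\tilde a$. Finally, enlarge $A$ so that $LM^{-\beta}\le A\psi$ when $M=M^*$. ∎

**Proof of Lemma 2:**

Work on $\mathcal E$, fix $u\in V$, and write $\|\cdot\|_2$ for the conditional root mean square. By (A.2) and the assumption on $f_0$,
$$|\delta_{bk}|\le C\psi2^{-\beta k}\ \ (k\le D+1),\qquad \|\Delta_{bk}\|_2\le C\psi2^{k/2}\ \ (k\le D).$$
Hence there is a constant $C_1$, not depending on $\tau$, such that
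$$\Lambda_b\le C_1\psi,\qquad \sum_{k=1}^D2^{-k}\|\Delta_{bk}\|_2\le C_1\psi .$$
Choose $c_1=\kappa\min(1,\log R)/(4C_1)$. Then
$$e^{C_1\tau\psi}\le\min(R^{D/4},e^{D/4}). \tag{B.1}$$

We first bound the bias. For $b>D$, set $\delta_{bk}=\delta_{1k}$. For every $b$, the increments telescope to $\sum_{k=1}^{D+1}\delta_{bk}=f-f_0$. The derivative bounds imply that $g$ equals its Taylor series, so
$$g(f)=g(f_0)+\sum_{r\ge1}\frac{g^{(r)}(f_0)}{r!}\sum_{k_1,\dots,k_r=1}^{D+1}\ \prod_{b=1}^r\delta_{b,k_b}.$$
By independence of the batches, the conditional mean of the integrand in (3) is exactly the part of this series with $k_1+\dots+k_r\le D$. Each omitted term has $1\le R^{-D}R^{k_1+\dots+k_r}$. The omitted terms therefore sum in absolute value to at most
$$R^{-D}\sum_{r\ge1}\frac{\tau^r}{r!}\,\Lambda_1(C_1\psi)^{r-1}\le R^{-D}e^{C_1\tau\psi}\,\tau\Lambda_1 .$$
Integrating over $V$ and using (B.1) gives the first inequality in (A.3). The second follows from $\tau\Lambda_1\le C_1\tau\psi\le e^{C_1\tau\psi}\le R^{D/4}$.

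We next bound the variance. Each retained term has $1\le2^D2^{-(k_1+\dots+k_r)}$. Independence and Minkowski's inequality give
$$\|W_r\|_2\le\sum_{k_1+\dots+k_r\le D}\ \prod_{b=1}^r\|\Delta_{b,k_b}\|_2\le2^D(C_1\psi)^r .$$
The term $r=0$ in (3) is $\mathcal G$-measurable. So the integrand has conditional standard deviation at most
$$2^De^{C_1\tau\psi}\le(2e^{1/4})^D\le e^D\le eM^\kappa .$$
Its integrals over different cells use different responses and are conditionally independent. There are at most $M$ of them, each with standard deviation at most $eM^{\kappa-1}$. This proves (A.4).

The last assertion follows from $R^{-D/2}\le M^{-\kappa\beta/6}$ and $\kappa<1/4$. ∎

**Proof of Lemma 3:**

Put $g_t(x)=e^{i\tau tx}$. The Fourier representation of $F$ and the linearity of (3) give
$$\sup_y|\hat m(y)-m(y)|\le\int_{-1}^1|\hat T(g_t)-T(g_t)|\,dt .$$
Lemma 2 applies to each $g_t$ with $|t|\le1$. On $\mathcal E$, the right side thus has conditional mean at most $CM^{-2\nu_0}$. Markov's inequality and Lemma 1 finish the proof. ∎

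**Proof of Lemma 4:**

Let $Q$ be a polynomial of degree at most $d$. Write $\|Q\|$ and $\|Q\|_S$ for its supremum norms on $[-1,1]$ and on $S$. By (B1), its oscillation on $[-w,w]$ is at most $4wd\|Q\|=\eta\|Q\|/4$. It follows that $\|Q\|\le\frac43\|Q\|_S$ and
$$\Big|(1-\eta)\int Q\,d(\lambda_0-\lambda_1)\Big|\le\eta\|Q\|_S .$$
By the Hahn–Banach and Riesz theorems, this linear functional is represented by a signed measure $\chi$ on $S$ of total variation at most $\eta$.

Taking $Q=1$ shows that $\chi^+$ and $\chi^-$ have the same mass $v\le\eta$. The measures defined by
$$\eta\chi_0=\chi^-+(\eta-v)\delta_1,\qquad \eta\chi_1=\chi^++(\eta-v)\delta_1$$
have the required property. ∎

**Proof of Lemma 5:**

Since $M\le M_n$, we have $\vartheta M^\beta\le c_2$. The summands in (A.5) are supported on different cells, so $a\in\mathcal H(\beta,L)$ for small $c_2$.

With probability $1-o(1)$, each cell contains at most $2n/M$ observations. Condition on such a design. The cells are independent. In cell $l$, the data reduce by sufficiency to one $N(v_l\xi_l,1)$ variable, where
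$$v_l^2\le2\vartheta^2C_0^2n/(M\sigma^2)\le c_3\log M$$
for small $c_2$.

For (i), write $v=v_l$ and let $H_k$ be the Hermite polynomials, with $EH_k^2=k!$ under $N(0,1)$. The two mixture densities relative to $N(0,1)$ are
$$\sum_{k\ge0}\frac{v^k}{k!}\Big(\int\xi^k\,d\mu_i\Big)H_k .$$
By the Cauchy–Schwarz inequality and $v^2\le d/e^3$, their total variation distance is at most
$$\Big(\sum_{k>d}\frac{v^{2k}}{k!}\Big)^{1/2}\le\Big(\sum_{k>d}e^{-2k}\Big)^{1/2}\le e^{-d}\le M^{-2}.$$
Summing over the cells proves (i).

For (ii), the chi-square divergence in cell $l$ is $q^2(e^{v_l^2}-1)\le q^2M^{c_3}$. The divergence between the product laws is therefore at most $\exp(q^2M^{1+c_3})-1$. ∎

## Appendix C. Proof of Theorems and Corollary

The lower bounds for estimation use the following reduction. Suppose that under prior $i$, with probability at least $0.9$, the function belongs to the stated class and the parameter lies in a set $\Theta_i$. If $\Theta_0$ and $\Theta_1$ are at distance at least $2s$, then every estimator errs by at least $s$ with maximal probability at least
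$$\tfrac12\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}-0.1. \tag{C.1}$$
To see this, test between the priors by choosing the set nearer to the estimate.

Below, $d=\lceil2\log M\rceil$ and $w=\eta/(16d)$. For fixed $\eta$, we have $w\vartheta\asymp\{M/(n\log M)\}^{1/2}$, which is of order $\rho_n$ when $M=\lfloor M_n\rfloor$. A *flat-top* $\Psi$ is a smooth choice of $\Psi$ that equals one on an interval of length $1-\eta$.

**Proof of Theorem 1:**

The properties of $F$ give
$$|\{a=y\}|\le m(y)\le|\{|a-y|\le\delta\}|+4/(\tau\delta)^2 .$$
Lemma 3 with $M=M^*$ now yields (5) for any $\nu<\nu_0/(2\beta+1)$. Part (i) follows from (5).

For (ii), take $M=\lfloor M_n\rfloor$, a flat-top $\Psi$ and $\eta=\min(1-\pi_0,\pi_1)/4$. Apply Lemma 4 with $\lambda_0=\delta_0$ and $\lambda_1$ uniform on $[-w,w]$, and let $\mu_i=(1-\eta)\lambda_i+\eta\chi_i$.

Under $\mu_0$, we have $|\{a=0\}|\ge1-\eta-o_P(1)$. Under $\mu_1$, uniform convergence of the empirical distribution of the $\xi_l$ gives
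$$\sup_y|\{|a-y|\le\delta\}|\le2\eta+\delta/(w\vartheta)+o_P(1).$$
If $\delta\le\eta w\vartheta$, the two priors thus satisfy $H_0$ and $H_1$, respectively, with probability tending to one. This is also true for the hypotheses restricted to $y=0$. Since $\eta w\vartheta\asymp\rho_n$, Lemma 5(i) proves (ii). ∎

**Proof of Theorem 2:**

Put $\pi'=\pi-2\zeta$, so that $2\pi'-1=4\zeta$. Call $M$ *valid* if $M=M^*$ or $M\ge K/\zeta$. For every valid $M$,
$$|\{f=\theta\}|\ge\pi' .$$
This is immediate for $M=M^*$. In the averaged version, it holds because at most $2K$ cells contain an endpoint of one of the intervals in their interior.

Choose $M_0$ so that $M_0^{-\nu_0}\le\zeta$ and the failure probabilities in Lemma 3, summed over the powers of two $M\ge M_0$, total at most $\epsilon$. Outside these failure events, each valid $M$ has $\hat m(\theta)\ge\pi'-\zeta$. On the other hand, if $|y-\theta|>e_M$, then
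$$\hat m(y)\le(1-\pi')+\frac4{(\tau e_M)^2}+\zeta=\pi'-2\zeta .$$
Hence $|\hat\theta_M-\theta|\le e_M$ for all valid $M$.

Let $M_K$ be the smallest valid candidate. All the intervals with $M'\ge M_K$ contain $\theta$, so the selected index is at most $M_K$. Thus $\hat\theta$ lies in the interval indexed by $M_K$, and $|\hat\theta-\theta|\le2e_{M_K}$. Since $M_K\asymp K_n$, this is at most $Cr_n(K)$.

For the lower bound, suppose first that $K_n<10$. The constant functions $\pm cn^{-1/2}$ give sample laws within total variation $0.1$ for small $c$, and (C.1) applies.

Otherwise, take $M=\lfloor K_n\rfloor$, a flat-top $\Psi$ and $\eta=(1-\pi)/11$. Apply Lemma 4 with $\lambda_0=\delta_{-w}$ and $\lambda_1=\delta_w$. By Markov's inequality, with probability at least $0.9$, at most a fraction $10\eta$ of the $\xi_l$ differ from the atom of $\lambda_i$.

In that case, $a$ equals $-w\vartheta$ under the first prior, or $w\vartheta$ under the second, on at most $M\le K$ intervals of total length at least $1-11\eta=\pi$. Now $w\vartheta\asymp r_n(K)$, and Lemma 5(i) bounds the total variation by $0.1+o(1)$. The result follows from (C.1). ∎

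**Proof of Corollary 1:**

With the stated probability, $\|\tilde a-a\|_\infty\le A\psi$ and
$$|\hat\theta-\theta|\le Cr_n(K)\le C'\rho_n\le A\psi .$$
If $a(u)=\theta$, then $|\tilde a(u)-\hat\theta|\le2A\psi$, so $u\in\hat E$ and $\hat a(u)=\hat\theta$. For $u\in\hat E$, we have $|\hat a(u)-a(u)|\le3A\psi$ and $|a(u)-\theta|\le4A\psi$. Outside $\hat E$, the error is at most $A\psi$. ∎

**Proof of Theorem 3:**

We begin with a consequence of smoothness. If $a$ has infinitely many zeros in an interval $I$, Rolle's theorem shows that each derivative of order at most $\ell$ has a zero in $I$. Repeated integration gives
$$\sup_I|a|\le L|I|^\beta. \tag{C.2}$$

Work on $\mathcal E$. By (C.2) and Lemma 1, every cell with infinitely many zeros belongs to $V_0$. Also, $|a|\le3A\psi$ on $V_0$. Therefore
$$z=|V_0\cap\{a=0\}|,\qquad |V_0\cap\{a\ne0\}|\le B(3A\psi)^\alpha. \tag{C.3}$$
This proves the upper bound for $\hat z_2$.

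Now let $\alpha\beta<1/2$, so that $\alpha<1$. Take $g=F(\tau\,\cdot)$, $V=V_0$ and $f_0=0$. By (C.3) and (6),
$$0\le T(g)-z\le\int_{\{a\ne0\}}\min\Big\{1,\frac4{(\tau a)^2}\Big\}\le B\Big(\frac2\tau\Big)^\alpha\int_0^1t^{-\alpha/2}dt\le C\rho_n^\alpha .$$
It remains to show that $\hat z_1-T(g)=o_P(\rho_n^\alpha)$. Note that $\rho_n^\alpha\asymp M^{-\alpha\beta}(\log M)^{-\alpha}$. Since $\kappa<1/2-\alpha\beta$, the standard deviation (A.4) is $o(\rho_n^\alpha)$.

For the bias, we claim that each interval $I$ of the partition defining $\Pi_k$ satisfies
$$\int_I|a-\Pi_ka|\le Ch_k^\beta\,|I\cap\{a\ne0\}|. \tag{C.4}$$
If $a$ has finitely many zeros in $I$, this follows from Taylor's theorem. Otherwise, it follows from (C.2) and $\int_I|\Pi_ka|\le C\int_I|a|$.

By Lemma 1, for $2\le k\le D$,
$$|\delta_{1k}|\le|a-\Pi_ka|+|a-\Pi_{k-1}a|+CN^{-\gamma}.$$
Likewise,
$$|\delta_{11}|\le|a|+|a-\Pi_1a|+CN^{-\gamma},\qquad |\delta_{1,D+1}|\le|a-\Pi_Da|+CN^{-\gamma}.$$
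Integrate these bounds over $V_0$, using (C.3) and (C.4), and sum with the weights $R^k$. This gives
$$\int_{V_0}\Lambda_1\le C\psi^{1+\alpha}+CR^DN^{-\gamma}\le C\psi^{1+\alpha}+Cn^{-1/2},$$
where the last step uses (A.1). By (A.3) and (4), the bias is at most
$$CR^{-3D/4}\psi^\alpha\log M+C(\log M/M)^{1/2}.$$
This is $o(\rho_n^\alpha)$, because $R^{-3D/4}$ is at most a negative power of $M$ and $\alpha\beta<1/2$. The upper bound for $\hat z_1$ follows.

For the lower bounds, take $M=\lfloor M_n\rfloor$ and $\Psi(t)=\{4t(1-t)\}^\beta$ on $[0,1]$. Since $\alpha<1/\beta$,
$$|\{0<\Psi\le t\}|\le\min(1,t^{1/\beta})\le t^\alpha .$$
Suppose that at most $2qM$ of the $\xi_l$ are nonzero, each of modulus at least $w_0$. Then
$$|\{0<|a|\le t\}|\le2q\{t/(w_0\vartheta)\}^\alpha .$$
So (6) holds when $q=B(w_0\vartheta)^\alpha/2$. Moreover, $1-z$ is exactly the fraction of nonzero $\xi_l$.

If $\alpha\beta<1/2$, take $\eta=1/2$ and $w_0=w$. Apply Lemma 4 with $\lambda_0=\delta_0$ and $\lambda_1=\delta_w$, and put
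$$\mu_i=(1-q)\delta_0+q(\lambda_i+\chi_i)/2 .$$
These priors have matching moments through order $d$. They give nonzero values with probabilities $q/2$ and $q$, and those values have modulus at least $w$.

Here $q\asymp\rho_n^\alpha$ and $Mq\to\infty$. With probability tending to one, (6) therefore holds, and $1-z\le0.6q$ under the first prior while $1-z\ge0.9q$ under the second. Lemma 5(i) and (C.1) give the lower bound.

If $1/2<\alpha\beta<1$, take $w_0=1$ and the priors of Lemma 5(ii), with $c_3<2\alpha\beta-1$. Now $q\asymp\psi_n^\alpha=M_n^{-\alpha\beta}$, so $Mq\to\infty$ and $q^2M^{1+c_3}\to0$. Under the first prior, $z=1$. Under the second, (6) holds and $1-z\ge q/2$ with probability tending to one. Apply (C.1) again. ∎

**Proof of Theorem 4:**

Let $\Phi$ be the probability density proportional to $F(x/2)^2$. It has a finite first absolute moment, and its Fourier spectrum lies in $[-1,1]$. In the multiscale version, put
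$$g_\tau(x)=\int g(x-t/\tau)\Phi(t)\,dt .$$
Then $\|g_\tau-g\|_\infty\le C/\tau$. The derivative $g_\tau'$ is bounded by one and has spectrum in $[-\tau,\tau]$. By (B2), the function $\tau g_\tau$ satisfies the derivative bounds of Lemma 2.

Hence $\hat G=\hat T(g_\tau)$ satisfies
$$\hat G-\int_0^1g(a)=O(1/\tau)+o_P(1/\tau),$$
uniformly in $g$ and in the model. Since $1/\tau\asymp\rho_n$, this is the upper bound.

For the lower bound, take $M=\lfloor M_n\rfloor$ and any nonzero $\Psi$. By (B3) and the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation one that annihilates the polynomials of degree at most $d$ and integrates $|x|$ to at least $c/d$. Let $\mu_1$ and $\mu_0$ be twice its positive and negative parts. These are probability measures with matching moments through order $d$, and
$$\int|x|\,d(\mu_1-\mu_0)\ge2c/d .$$

For the functions (A.5),
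$$\int_0^1|a|=\vartheta\|\Psi\|_1\,M^{-1}\sum_{l=1}^M|\xi_l| .$$
The two prior means of this quantity differ by at least a constant multiple of $\vartheta/d\asymp\rho_n$. Its standard deviation under either prior is at most $\vartheta M^{-1/2}=o(\rho_n)$. Chebyshev's inequality, Lemma 5(i) and (C.1) complete the proof. ∎
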